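# Hiding a Rumor Source from an Adversary Who Has Suspects

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols that hide the author of a rumor from a snapshot are designed for an adversary who suspects all users equally. A real investigator has a list of suspects, and a suitable list defeats adaptive diffusion on a regular tree. We ask whether one protocol can resist every prior and every objective nearly as well as a protocol tailored to that adversary.

We answer this question on every finite strongly connected network known to the designer. Say that a protocol has slowdown $\lambda$ if its snapshots from time $\lambda r$ on each concede at most $K$ times what the best tailored protocol concedes at time $r$. For every $K\ge2$, the least slowdown equals, up to absolute constants, a weighted expansion parameter of the network. For $K=2$ it is $O(1)$ on undirected planar networks, $O(\log n)$ on all $n$-node networks, and $\Theta(\log n)$ on bounded-degree expanders. The protocol, beacon diffusion, also withstands all later snapshots taken together.

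Against passive, randomly placed spies on undirected networks, the best factor for all priors is $\Theta(\log n)$ in the worst case. On square grids the two goals conflict: the snapshot slowdown times the spy factor is $\Omega(n^{1/4})$.

## 1 Introduction

An investigation into an anonymous message rarely starts from nothing. The content may show that the author works in a certain office or lives in a certain town. The investigator may want a name, a short list, or only a neighborhood. The designer of the messaging system knows none of this in advance.

Fanti, Kairouz, Oh and Viswanath [1] introduced adaptive diffusion, which makes the infected nodes of a regular tree almost equally likely to be the source. Their adversary has no prior information, and their closing discussion names side information as the lasting difficulty. We study how well a single protocol can do when the adversary's knowledge and aims are arbitrary.

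**Related work.** Shah and Zaman [2] showed that ordinary diffusion exposes its source, and Dong, Zhang and Tan [3] studied detection from a list of suspects. Adaptive diffusion was extended in [4] to irregular trees, lattices, successive snapshots and spies, still without a prior. Rácz and Richey [5] showed that it fails against three independent snapshots, and that its anonymity conflicts with delivery near the source. Dandelion [6] counters spies by relaying along a path before broadcasting. Differential privacy gives prior-free guarantees against spies on complete graphs [7] and well-connected expanders [8]. We know of no earlier prior-free guarantee against a snapshot, and no earlier comparison with the best tailored protocol on an arbitrary network.

We borrow several tools. Gain functions and maximal leakage come from [9, 10]. The weighted expansion condition, with its greedy and level-set arguments, is a quantitative form of the uniform local amenability of Brodzki et al. [11]. Our smoothing step adapts the exponential mechanism [12] and parallels Conroy and Filtser's passage from sparse covers to padded decompositions [13]. The routes used against spies come from tree embeddings [14, 15].

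**Model.** The contact network is a strongly connected directed graph on a set $V$ of $n\ge2$ nodes. Undirected networks are a special case. Let $\vec\delta(u,v)$ be the hop distance from $u$ to $v$, and define the metric
$$\delta(u,v)=\max\{\vec\delta(u,v),\vec\delta(v,u)\}.$$
Diameters, balls $B(x,r)$ and neighborhoods $A^{+r}=\bigcup_{x\in A}B(x,r)$ refer to $\delta$. We also write $\vec B(x,r)=\{u:\vec\delta(x,u)\le r\}$. Protocols may use a map of the network, except in Section 4.2.

**Adversary.** The adversary knows the network, the protocol and the time since the message was posted. It has a finite set of actions and a table $g(a,v)\ge0$. The entry $g(a,v)$ is the prior probability of source $v$ times the reward for action $a$ when $v$ is the source. The value of an observation $Y$ is the best expected reward,
$$\operatorname{val}_g(Y)=\sum_y\max_a\sum_v g(a,v)\,\mathbb P_v(Y=y),$$
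where $\mathbb P_v$ is the law under source $v$. For $g(a,v)=\pi(v)\mathbf 1\{a=v\}$, this is the probability of detection under the prior $\pi$. Our upper bounds hold for all $g$. By conditioning, they cover any side information that is independent of the protocol's coins given the source.

**Spreading.** A protocol produces random infected sets $\{v^*\}=V_0\subseteq V_1\subseteq\cdots$, where $v^*$ is the source. Each new node of $V_{t+1}$ receives the message from an in-neighbor in $V_t$. Define
$$\operatorname{OPT}_g(r)=\inf\operatorname{val}_g(V_r),$$
with the infimum over all protocols. These competitors know both $g$ and $r$, and need not deliver the message to anyone.

A protocol is *$(K,\lambda)$-universal* if
$$\operatorname{val}_g(V_T)\le K\cdot\operatorname{OPT}_g(r)\qquad\text{for all }g,\text{ all }r\ge1\text{ and all }T\ge\lambda r. \tag{1}$$
The *optimal slowdown* $\lambda_K$ is the least integer $\lambda\ge1$ for which such a protocol exists.

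**Key insights.** Two sources that can produce the same snapshot at time $r$ must be able to infect each other in $r$ steps. Every protocol therefore reveals a set of diameter at most $r$ that contains the source. A universal protocol only has to leak little within each such set. We achieve this by centering the infection at a succession of random *beacons*, each of whose laws varies slowly with the source. Each new ball covers the previous one, which erases the earlier beacons from the snapshot. Expansion is the only obstacle to finding such beacons.

**Contributions.** Our main result determines $\lambda_K$ up to absolute constants for every network and every $K\ge2$ (Theorems 3.2 and 3.3). At a further factor $O(1/\varepsilon)$ in slowdown, the protocol reaches every node $u$ by time $\lceil(1+\varepsilon)\vec\delta(v^*,u)\rceil$. On undirected networks, a version that knows only a polynomial upper bound on $n$ has slowdown $O(\log n)$. We then find the worst-case optimal factor against passive random spies, and prove that the two adversaries cannot both be handled well at all times (Theorems 4.4 and 4.5).

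**Organization.** Section 2 treats lines and trees. Section 3 presents beacon diffusion and the matching converse. Section 4 covers network families, unknown networks and spies, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Warm-up Examples

For an observation $Y$ and a nonempty set $A$ of suspects, define
$$\ell(Y,A)=\sum_y\max_{v\in A}\mathbb P_v(Y=y),\qquad \ell_r(Y)=\max_{\operatorname{diam}A\le r}\ell(Y,A).$$
Under the uniform prior on $A$, the probability of detection is exactly $\ell(Y,A)/|A|$.

**Lemma 2.1.** *The following hold on every network.*

*(a) Applying a function to $Y$ does not increase $\ell_r$.*

*(b) If $Y$ and $Y'$ are independent given the source, then $\ell_r(Y,Y')\le\ell_r(Y)\,\ell_r(Y')$.*

*(c) For every $g$, $\operatorname{val}_g(Y)\le\ell_r(Y)\operatorname{OPT}_g(r)$.*

### 2.1 Spreading on a line

Let $V$ be an interval of integers. The source draws $U$ uniformly from $[0,1)$ and sets $h_T=\lfloor U(T+1)\rfloor$. It infects
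$$V_T=V\cap[v^*-h_T,\;v^*-h_T+T].$$
This uses the idea of [1] that the source should be uniform in the infected interval. The endpoint $v^*-h_T$ is uniform on $T+1$ consecutive integers, so $\ell_r(V_T)\le1+r/(T+1)$. By Lemma 2.1, the protocol is $(2,1)$-universal.

### 2.2 Spreading on a tree

On a tree, equal likelihoods no longer suffice. The attack in part (a) below uses the same geometry as the two-snapshot estimator of [5].

**Proposition 2.2.**

*(a) On the infinite $d$-regular tree with $d\ge3$, let the prior be uniform on the nodes at distance exactly $r\ge1$ from a node $x$. At every even time $T\ge2$, the source of adaptive diffusion can be detected with probability at least $(d-1)/d$. A tailored protocol holds this probability to $1/(d(d-1)^{r-1})$ from time $2r$ on.*

*(b) For every finite undirected tree and every $\eta\in(0,1)$, one protocol satisfies*
$$\operatorname{val}_g(V_T)\le(1+2/\eta)\operatorname{OPT}_g(r)$$
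*for all $g$, all $r\ge1$ and all even $T\ge(r+1)/(1-\eta)$.*

The repair in (b) sends every virtual source toward a common root at a random speed. Nearby authors then produce nearly the same law for the center of the infection. We now obtain this property on arbitrary networks.

## 3 Beacon Diffusion

Fix $K\ge2$. Let $E_K(r)$ be the least integer $R\ge0$ such that every nonzero weighting $w:V\to[0,\infty)$ admits a set $A$ with
$$\operatorname{diam}A\le R,\qquad w(A)>0,\qquad w(A^{+r})\le K\,w(A). \tag{2}$$
Thus $E_K(r)$ is large when some weighted population of users keeps expanding up to a large diameter. The function $E_K$ is nondecreasing and at most $\operatorname{diam}V$. Put
$$\beta_K=\max\Big\{1,\ \max_{r\ge1}\frac{E_K(r)}{r}\Big\}.$$

Call $q:V\times V\to[0,\infty)$ an *$(L,R)$-table* if $q(u,y)=0$ whenever $\delta(u,y)>R$, and
$$0<\sum_y\max_{u\in B(x,2L)}q(u,y)\le K\sum_yq(x,y)\qquad\text{for all }x. \tag{3}$$
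Given such a table, set
$$\psi(k)=\max\{(K+1)^{1-k/L},\,1\}-1,\qquad f(v,y)=\max_u\,q(u,y)\,\psi(\delta(u,v)). \tag{4}$$
A *beacon* for the source $v$ is a random node $c$ with $\mathbb P_v(c=y)$ proportional to $f(v,y)$.

**Lemma 3.1.** *Let $L\ge1$ be an integer.*

*(a) An $(L,E_K(4L))$-table exists.*

*(b) The beacon of any $(L,R)$-table satisfies $\delta(v^*,c)\le L+R$, and $\ell_r(c)\le(K+1)^{2r/L}$ for all $r\le L$.*

For each power of two $L\ge1$, fix an $(L,R_L)$-table with $R_L$ as small as possible. After scaling, (3) is a linear feasibility problem of polynomial size. The tables are public, and only the source tosses coins.

> **Protocol 1 (Beacon diffusion).** Fix an integer $M\ge10$. Let $t_i=M2^i$ and $a_i=3(2^i-1)$.
>
> 1. The source draws an independent beacon $c_L$ from each table.
> 2. It sets $z_0=v^*$. For $i\ge1$ it sets $z_i=c_L$, where $L$ is the largest power of two with $L+R_L\le2^i$. If there is no such $L$, it sets $z_i=v^*$.
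> 3. For $t\le t_0$, the infected set is $\vec B(z_0,t)$.
> 4. For $i\ge1$ and $t_{i-1}\le t\le t_i$, the infected set is
> $$V_t=\vec B(z_{i-1},\,t_{i-1}-a_{i-1})\ \cup\ \vec B(z_i,\,t-a_i). \tag{5}$$

In stage $i$, the old ball pauses. A new ball starts inside it, grows at full speed, and covers it before the stage ends. Only $O(\log n)$ stages occur before everyone is infected. If the message carries the clock and the remaining beacons, each node can compute from the map when to forward it. No control messages are needed.

**Theorem 3.2.** *On every finite strongly connected network, for every $K\ge2$ and $M\ge10$, beacon diffusion is a valid protocol with the following properties. Write $V_{\ge T}=(V_T,V_{T+1},\dots)$.*

*(a) For all $T$, $V_T\supseteq\vec B\big(v^*,(1-8/M)T\big)$.*

*(b) For all $g$, all $r\ge1$ and all $T\ge20M\beta_Kr$,*
$$\operatorname{val}_g(V_{\ge T})\le(K+1)^{80M\beta_Kr/T}\operatorname{OPT}_g(r).$$

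*(c) For all $g$, all $r\ge1$ and all $T\ge2M\big(16r+E_K(64r)\big)$,*
$$\operatorname{val}_g(V_{\ge T})\le K\cdot\operatorname{OPT}_g(r).$$

The factor in (b) tends to $1$ as $T/r$ grows. Part (c) adapts to the network separately at each scale. The converse below matches it scale by scale, and needs only one snapshot and a uniform list of suspects.

**Theorem 3.3.** *Consider any finite strongly connected network and any $K\ge2$.*

*(a) For every protocol, every $r\ge1$ and every $T<E_K(r)$, there is a ball $B(x,r)$ such that detection under the uniform prior on it satisfies*
$$\operatorname{val}_g(V_T)>K\cdot\operatorname{OPT}_g(3r).$$

*(b) Consequently,*
$$\frac{\beta_K}{3}\ \le\ \lambda_K\ \le\ \lceil1600\,\beta_K\rceil .$$

So protection against continuous monitoring from time $T$, together with delivery to every node at a constant fraction of flooding speed, costs only a constant factor more slowdown than protection against one snapshot.

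## 4 General Contact Networks

### 4.1 Planar networks and expanders

**Proposition 4.1.**

*(a) Every network has $\lambda_K=O(1+\log n/\log K)$.*

*(b) Suppose an undirected network has maximum degree $\Delta$, and that for some $h>0$, $|A^{+1}|\ge(1+h)|A|$ whenever $|A|\le n/2$. Then $\lambda_K=\Omega_{\Delta,h}(\log n/\log K)$ for $2\le K\le\sqrt n$.*

*(c) An undirected network with no complete minor on $m$ nodes has $\lambda_2=O(\log m)$. An undirected network of doubling dimension $D\ge1$ has $\lambda_2=O(D)$.*

*(d) Let an undirected $d$-regular network, $d\ge3$, have girth greater than $2(T+r)$. For every protocol there is a ball $B(x,r)$ such that, under the uniform prior on it, $V_T$ identifies the source with probability greater than $(d-2)/d$.*

Part (d) shows that on locally tree-like regular networks, every protocol shares the weakness found in Proposition 2.2(a). On actual trees, Proposition 2.2(b) removes it. Resistance to side information therefore cannot be inferred from a local tree approximation.

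### 4.2 Unknown networks

Suppose now that nodes know only their neighbors. As in [1], control messages travel instantly within the infected subgraph and do not appear in snapshots.

**Proposition 4.2.** *Let the network be undirected. Suppose the source knows a number $K\ge2$ with $|B(x,3L)|\le K|B(x,L)|$ for all $x$ and $L\ge1$. For each integer $M\ge10$, there is a protocol using no map that satisfies Theorem 3.2(a) and*
$$\operatorname{val}_g(V_{\ge T})\le(K+1)^{16Mr/T}\operatorname{OPT}_g(r)\qquad\text{for all }g,\ r\ge1,\ T\ge4Mr.$$

Any polynomial upper bound on $n$ can serve as $K$. This gives factor $2$ at slowdown $O(\log n)$, which is optimal on bounded-degree expanders even among protocols that have the map. On grids of fixed dimension, $K$ can be a constant.

### 4.3 Networks with spies

In this section the network is undirected. Each node is independently a spy with probability $p\in[1/n,1/2]$, and the protocol does not know which nodes are spies. Spies follow the protocol and report everything they receive, including senders, times and headers. A spy that is the source reports that fact.

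The *first report* $X$ is the pair (sender, receiver) for the first spy to be infected, with ties broken by a fixed order. We set $X=(v^*,v^*)$ if the source is a spy, and leave $X$ empty if there are no spies. Let $\operatorname{SPY}_g(p)$ be the infimum of $\operatorname{val}_g(X)$ over all protocols that eventually infect every node. Every such protocol concedes at least this much, even if it is tailored to $g$ and $p$.

**Lemma 4.3.** *Suppose that for all adjacent $u,v$, the laws of $Y$ under sources $u$ and $v$ are within $\theta p$ in total variation. Then for every $g$,*
$$\operatorname{val}_g(Y)\le e(\theta+2)\operatorname{SPY}_g(p).$$

The proof compares laws along the competitor's own infection tree, whose edges are what the spies sample.

**Theorem 4.4.** *Let $\Lambda=\log_2(n+1)$. For every undirected network and every $r\ge1$, there is a protocol, depending on $r$ but not on $g$ or $p$, with the following properties.*

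*(a) Every node $u$ is infected by time $\delta(v^*,u)+20r\Lambda$.*

*(b) For every $g$ and every $p\in[1/n,1/2]$, all spy reports together with all snapshots from time $32r\Lambda$ on have value at most*
$$360\,\Lambda\cdot\operatorname{SPY}_g(p)+2\operatorname{OPT}_g(r).$$

For $r=\operatorname{diam}V$, flooding shows that $\operatorname{OPT}_g(r)$ is the value of observing nothing, which is at most $\operatorname{SPY}_g(p)$. One protocol is therefore within a factor $O(\log n)$ of optimal against spies, for all priors and objectives. This is analogous to a universal Steiner tree [16].

The next theorem shows that the logarithm is necessary. It also shows that the dependence on $r$ cannot be removed.

**Theorem 4.5.** *Consider the $k\times k$ grid, where $k$ is the square of an even integer, and let $p=1/k$. All protocols below eventually infect every node. A line means a row or a column, with the uniform prior on it.*

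*(a) For each line, a tailored protocol holds the probability of detection from all spy reports to $3/k$.*

*(b) For every protocol, on some line the first report detects the source with probability at least $(\ln k)/(4ek)$.*

*(c) For every $(2,\lambda)$-universal protocol, on some line the first report detects the source with probability at least $1/(72\lambda\sqrt k)$.*

The grid admits constant slowdown against snapshots, and separately a factor $\Theta(\log n)$ against spies. Yet a protocol with slowdown $\lambda$ loses a factor of at least $n^{1/4}/(216\lambda)$ against spies. To survive early snapshots, the message must quickly fill a region around the source. It then meets a spy close to the source.

## 5 Discussion

Our guarantee differs from the perfect obfuscation of [1]. We compare the adversary's success with the least success that any protocol could allow at an earlier time. We do not claim a detection probability of $1/|V_T|$, so Theorem 3.2(a) is consistent with the tradeoff in [5].

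The protocols assume synchronous steps and nodes that always forward. We have not treated spies that drop or alter messages, or an observer of all traffic from time zero. The constants are not optimized. For spies we have found the worst-case factor, and determining it on each individual network remains open.

# Appendix

## A Proofs of Lemma 2.1 and Proposition 2.2

**Lemma 2.1.** A maximum of sums is at most the sum of the maxima, and the same holds for products of nonnegative terms. This gives (a) and (b).

For (c), take any competing protocol, and let $Q_v(S)$ be the probability that it has $V_r=S$ under source $v$. Put $A_S=\{v:Q_v(S)>0\}$. If $u,v\in A_S$, then $u\in S\subseteq\vec B(v,r)$, and likewise with $u$ and $v$ exchanged. Hence
$$\operatorname{diam}A_S\le r. \tag{6}$$
Since $\sum_SQ_v(S)=1$, for every $a$ and $y$ we have
$$\sum_vg(a,v)\mathbb P_v(Y=y)\le\sum_S\Big(\max_{u\in A_S}\mathbb P_u(Y=y)\Big)\max_{a'}\sum_vg(a',v)Q_v(S),$$
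where $S$ ranges over the possible snapshots. Maximize over $a$ and sum over $y$. By (6), the result is at most $\ell_r(Y)$ times the competitor's value. ∎

**Proposition 2.2(a).** At even times, adaptive diffusion infects a ball around a virtual source. The virtual source first moves to a uniform neighbor of $v^*$ and never backtracks [1]. With probability $(d-1)/d$, this first move leads away from $x$. Then $v^*$ is the unique suspect on the path from $x$ to the center of the snapshot.

The tailored protocol relays the message to $x$, which floods from time $r$. From time $2r$ on, the snapshot is the same for all suspects.

**Proposition 2.2(b).** Root the tree and attach an imaginary infinite ray above the root. Draw $U$ uniformly from $[1-\eta,1)$. Let $x_t$ be the ancestor $\lfloor Ut\rfloor$ levels above $v^*$, and put $V_{2t}=V\cap B(x_t,t)$.

Each of these balls contains $v^*$. Each also contains the previous ball and lies within two hops of it. Since paths between real nodes avoid the ray, two timesteps suffice for each transition.

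Let $\operatorname{diam}A\le r$ and $2t\ge(r+1)/(1-\eta)$. In a tree, some node $z$ is within $\lceil r/2\rceil$ of all of $A$. Since $\lfloor Ut\rfloor\ge\lceil r/2\rceil$, the node $x_t$ lies on the upward ray from $z$ for every source in $A$.

Depths in $A$ differ by at most $r$. The variable $\lfloor Ut\rfloor$ takes at most $\eta t+1$ consecutive values, each with probability at most $1/(\eta t)$. Therefore
$$\ell(x_t,A)\le\frac{\eta t+1+r}{\eta t}\le1+\frac2\eta.$$
Lemma 2.1 completes the proof. ∎

## B Proof of Lemma 3.1

**Existence of tables.** Call a family of nonempty sets *scattered* if each member has diameter at most $E_K(4L)$ and distinct members are more than $4L$ apart.

Given a nonzero weighting $w$, choose $A$ as in (2) with $r=4L$. Removing the nodes of weight zero from $A$ preserves (2), so do this. Add $A$ to the family, set $w$ to zero on $A^{+4L}$, and repeat until $w$ vanishes. The resulting family is scattered. Each step keeps at least $1/K$ of the weight that it removes, so the family carries at least $1/K$ of the original weight.

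This holds for every $w$. By the minimax theorem for finite games, some random scattered family covers each node with probability at least $1/K$.

Fix an order on $V$. Let $q(u,y)$ be the probability that $u$ belongs to a member whose least node is $y$. This vanishes when $\delta(u,y)>E_K(4L)$, and $\sum_yq(x,y)\ge1/K$ for every $x$.

The ball $B(x,2L)$ meets at most one member. The quantity $\max_{u\in B(x,2L)}q(u,y)$ is at most the probability that this member exists and has least node $y$. These probabilities sum to at most $1$, which proves (3).

**Smoothing.** Since $\psi(k)=0$ for $k\ge L$, we have $f(v,y)=0$ when $\delta(v,y)>L+R$. Put $Z_v=\sum_yf(v,y)$. Since $\psi(0)=K$,
$$Z_v\ge K\sum_yq(v,y)>0. \tag{7}$$

Let $\operatorname{diam}A\le r\le L$, and choose $x\in A$ with $Z_x$ least. Put $b=(K+1)^{r/L}$. The function $\psi+1$ changes by a factor of at most $b$ when its argument changes by at most $r$. So for $v\in A$ and any $u$,
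$$\psi(\delta(u,v))\le b\,\psi(\delta(u,x))+(b-1).$$
The left side is zero unless $u\in B(x,2L)$. It follows that
$$\max_{v\in A}f(v,y)\le b\,f(x,y)+(b-1)\max_{u\in B(x,2L)}q(u,y).$$
By (3) and (7), the sum over $y$ is at most $(2b-1)Z_x$. Since $Z_v\ge Z_x$ on $A$, we get $\ell(c,A)\le2b-1\le b^2$. ∎

## C Proof of Theorem 3.2

**Validity.** Lemma 3.1(b) gives $\delta(v^*,z_i)\le2^i$. Hence
$$\delta(z_{i-1},z_i)\le3\cdot2^{i-1}=a_i-a_{i-1}.$$

At time $t_{i-1}$, the new ball in (5) has radius $t_{i-1}-a_i\ge0$. This is $3\cdot2^{i-1}$ less than the old radius, so the new ball lies inside the old one. At time $t_i$, the new radius exceeds the old by $(M-3)2^{i-1}\ge3\cdot2^{i-1}$, so the new ball contains the old one. Thus consecutive stages agree at their common endpoint, and
$$V_{t_i}=\vec B(z_i,t_i-a_i). \tag{8}$$
Within a stage, each step extends an already infected ball by one hop. So the protocol is valid.

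**Spreading rate.** For $t\le t_0$ the protocol floods. For $t_{i-1}\le t\le t_i$,
$$V_t\supseteq\vec B(z_i,t-a_i)\supseteq\vec B(v^*,t-a_i-2^i),$$
and $a_i+2^i<4\cdot2^i\le8t/M$. This proves (a). In particular, only finitely many beacons affect the snapshots.

**Value of the snapshots.** Let $L\ge r$ be a power of two, and suppose that $T\ge2M(L+E_K(4L))$. Let $i\ge1$ be least with $2^i\ge L+R_L$. Then $2^i\le2(L+R_L)$. Since $R_L\le E_K(4L)$ by Lemma 3.1(a), we have $t_i\le T$.

By (5) and (8), $V_{\ge T}$ is a function of $z_i,z_{i+1},\dots$. These are in turn a fixed function of $c_L,c_{2L},c_{4L},\dots$. Lemmas 2.1 and 3.1 give
$$\ell_r(V_{\ge T})\le\prod_{j\ge0}(K+1)^{2r/(2^jL)}=(K+1)^{4r/L}. \tag{9}$$

For (b), take the largest power of two $L\le T/(10M\beta_K)$. Then $L>T/(20M\beta_K)\ge r$ and $2M(L+E_K(4L))\le10M\beta_KL\le T$.

For (c), take the power of two $L\in[8r,16r)$ and use $\sqrt{K+1}\le K$.

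In both cases, (9) and Lemma 2.1(c) give the claim. ∎

## D Proof of Theorem 3.3

Fix a protocol. For each snapshot $S$ and $s\in[0,1]$, put
$$A_{S,s}=\{v:\mathbb P_v(V_T=S)>s\}.$$
By (6), these sets have diameter at most $T$. The maximum of $\mathbb P_v(V_T=S)$ over $v\in B(x,r)$ exceeds $s$ exactly when $x\in A_{S,s}^{+r}$. So for every weighting $w$,
$$\sum_xw(x)\,\ell(V_T,B(x,r))=\sum_S\int_0^1w(A_{S,s}^{+r})\,ds,\qquad w(V)=\sum_S\int_0^1w(A_{S,s})\,ds. \tag{10}$$

If $T<E_K(r)$, there is a nonzero $w$ with $w(A^{+r})>Kw(A)$ for every $A$ of positive weight and diameter at most $T$. By (10), some $x$ has $\ell(V_T,B(x,r))>K$. Under the uniform prior on this ball, the probability of detection exceeds $K/|B(x,r)|$.

A tailored protocol relays the message to $x$ along a shortest path, and $x$ floods from time $r$. For a source in $B(x,r)$, this path lies in $\vec B(x,2r)$. So $V_{3r}=\vec B(x,2r)$ for all suspects, and $\operatorname{OPT}_g(3r)=1/|B(x,r)|$. This proves (a).

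Applying (1) at time $T=3r\lambda_K$, part (a) forces $3r\lambda_K\ge E_K(r)$ for every $r$. This is the lower bound in (b). For the upper bound, use Theorem 3.2(b) with $M=10$. When $T\ge1600\beta_Kr$, its factor is at most $\sqrt{K+1}\le K$. ∎

## E Proofs of Propositions 4.1 and 4.2

By Theorem 3.3, parts (a)–(c) of Proposition 4.1 reduce to estimates of $\beta_K$.

**All networks.** Let $x$ have the largest weight, and put $J=\lfloor\log_Kn\rfloor$. If the last inequality in (2) failed for each ball $B(x,jr)$ with $0\le j\le J$, then $w(V)>K^{J+1}w(x)>n\,w(x)$. This is impossible, so $E_K(r)\le2Jr$.

**Expanders.** Take $w\equiv1$ and $r=\lfloor\log_{1+h}K\rfloor+1=O_h(\log K)$. Suppose $A$ is nonempty and $|A^{+r}|\le K|A|$. Since $(1+h)^r>K$, expansion forces $|A^{+r}|>n/2$. Then $|A|>\sqrt n/2$, and so
$$\operatorname{diam}A\ge\log_\Delta(\sqrt n/2)-1.$$
Together with $\beta_K\ge1$, this proves (b).

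**Minor-free and doubling networks.** We use the following known result. For every $r$, there is a random partition of $V$ into sets of diameter at most $\alpha r$ such that each ball $B(x,r)$ lies in a single part with probability at least $1/2$. Here $\alpha=O(\log m)$ in the minor-free case [13, Theorem 2], and $\alpha=O(D)$ in the doubling case [17].

For a part $C$, let $C^\circ=\{x:B(x,r)\subseteq C\}$. Then $\mathbb E\sum_Cw(C^\circ)\ge w(V)/2$. So in some outcome, some part of positive weight has $w(C)\le2w(C^\circ)$. The set $A=C^\circ$ satisfies $A^{+r}\subseteq C$. Hence $E_2(r)\le\alpha r$.

**Large girth.** Let $\operatorname{diam}A\le T$ and fix $a\in A$. Non-backtracking paths from $a$ of length at most $T+r$ have distinct endpoints. The path to each node of $A$ has at least $(d-1)^r$ extensions by $r$ steps, and all these extensions are distinct. Thus $|A^{+r}|\ge(d-1)^r|A|$.

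By (10) with $w\equiv1$, some ball has $\ell(V_T,B(x,r))\ge(d-1)^r$. Since $|B(x,r)|<\frac d{d-2}(d-1)^r$, part (d) follows. ∎

**Proposition 4.2.** The growth assumption says that $q(u,y)=\mathbf 1\{\delta(u,y)\le L\}$ is an $(L,L)$-table. For this table,
$$f(v,y)=\psi\big(\max\{\delta(v,y)-L,\,0\}\big),$$
which can be computed from $B(v,2L)$. Run steps 3 and 4 of Protocol 1 with $z_i=c_{2^{i-1}}$ for $i\ge1$. Since $\delta(v^*,z_i)\le2^i$, the validity and spreading arguments of Appendix C apply.

By (8), the infected set at time $t_{i-1}$ contains $B(v^*,(M-4)2^{i-1})\supseteq B(v^*,2^i)$. The source can therefore draw $z_i$ at that time using control messages. The ball around $z_i$ lies in the infected set throughout the stage, so it can be grown by control messages as well.

For $T\ge4Mr$, take the largest $i$ with $t_i\le T$. Then $L=2^{i-1}>T/(4M)\ge r$, and $V_{\ge T}$ is a function of $c_L,c_{2L},\dots$. So (9) holds, and Lemma 2.1(c) gives the claim. ∎

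## F Proofs of Lemma 4.3 and Theorem 4.4

**Lemma 4.3.** Write $P_v(y)=\mathbb P_v(Y=y)$ and $m=\lfloor1/p\rfloor\le n$. For equal or adjacent nodes $u,s$, define
$$N((u,s),y)=\frac{P_s(y)}m+\big(P_u(y)-P_s(y)\big)_+ .$$
Since $1/m\le2p$, we have $\sum_yN((u,s),y)\le(\theta+2)p$.

Run any competing protocol from $v$. List its first $m$ infected nodes as $s_0=v,s_1,\dots,s_{m-1}$, breaking ties as for the first report. Let $u_i$ be the sender to $s_i$, with $u_0=v$.

For each $j<m$, the infection path from $v$ to $s_j$ uses only pairs $(u_i,s_i)$ with $i<m$. Telescoping along it gives
$$P_v(y)\le P_{s_j}(y)+\sum_{i<m}\big(P_{u_i}(y)-P_{s_i}(y)\big)_+ .$$
Averaging over $j$, we obtain
$$P_v(y)\le\sum_{i<m}N((u_i,s_i),y). \tag{11}$$

The run is independent of the spy set. Given the run, the first report equals $(u_i,s_i)$ with probability $p(1-p)^i\ge p/e$ for each $i<m$. Let $Q_v$ be the law of the competitor's first report. Taking expectations in (11),
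$$P_v(y)\le\frac ep\sum_xQ_v(x)N(x,y).$$
Therefore
$$\operatorname{val}_g(Y)\le\frac ep\sum_x\Big(\sum_yN(x,y)\Big)\max_a\sum_vg(a,v)Q_v(x)\le e(\theta+2)\operatorname{val}_g(X).$$
Take the infimum over competitors. ∎

**The protocol of Theorem 4.4.** Let $L=2^I$ be the least power of two with $L\ge2r\Lambda$, so $L<4r\Lambda$. With $K=n$, the function $q(u,y)=\mathbf 1\{u=y\}$ is an $(L,0)$-table. By Lemma 3.1, its beacon $c$ satisfies
$$\delta(v^*,c)\le L,\qquad\ell_r(c)\le2,\qquad\ell_1(c)\le2^{1/r}\le1+1/r.$$
For two sources, $\ell$ equals one plus the total variation distance. So the laws of $c$ under adjacent sources are within $1/r$ of each other.

Independently, the source draws a uniform ordering of $V$. For $1\le i<I$, it also draws $\rho_i$ uniformly from $\{2^{i-1}+1,\dots,2^i\}$. Let $y_i$ be the first node of $B(v^*,\rho_i)$ in the ordering, as in [14, 15]. Put $y_0=v^*$ and $y_I=c$.

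The message travels from $y_{i-1}$ to $y_i$ along a shortest path determined by these two nodes. It then waits, so that leg $i$ lasts exactly $2^{i+1}$ steps. This defines a walk $W(0),\dots,W(H)$ with $H=4L-4$. The header holds only the clock and the rest of the walk. At time $H$, node $c$ starts a flood, which every node relays as if the message were new.

Node $u$ is reached by time $H+\delta(c,u)\le\delta(v^*,u)+5L$, which proves (a). For $t\ge2H$, the flood has covered the walk, so $V_t=B(c,t-H)$. Note that $2H<32r\Lambda$.

**Adjacent sources.** Let $F$ be the spy set, and let $\sigma$ be the first time that the walk is in $F$. Define
$$Y=\big(F,\sigma,W(\sigma-1),\dots,W(H)\big),$$
with $W(-1)=v^*$. If the walk avoids $F$, let $Y=(F,\bot)$.

Couple two adjacent sources $u,v$ by using the same spies, ordering and radii, and an optimal coupling of their beacons. Given $\rho_i=\rho$, their choices of $y_i$ agree if the first node of $B(u,\rho)\cup B(v,\rho)$ lies in both balls. So they differ with probability at most
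$$1-\frac{|B(v,\rho-1)|}{|B(v,\rho+1)|}\le\ln\frac{|B(v,\rho+1)|}{|B(v,\rho-1)|}.$$
The sum of the right side over $\rho$ telescopes to at most $2\ln n$.

Let $J\ge0$ be the last index at which the two sequences $(y_i)$ differ. Then
$$\mathbb E\,2^J\le\sum_{i=0}^I2^i\,\mathbb P(\text{the }y_i\text{ differ})\le1+4\ln n+\frac Lr\le8\Lambda.$$

If $J<I$, the two walks coincide from time $2^{J+3}-4$ on. Consider the nodes that they visit up to and including that time, or all their nodes if $J=I$. There are fewer than $2^{J+4}$ such nodes. If none is a spy, the two values of $Y$ agree. The laws of $Y$ are therefore within $128\Lambda p$ in total variation. Lemma 4.3 gives
$$\operatorname{val}_g(Y)\le e(128\Lambda+2)\operatorname{SPY}_g(p)\le360\Lambda\operatorname{SPY}_g(p).$$

**The full view.** All spy reports, and all snapshots from time $2H$ on, are functions of $(Y,c)$. Split the sum defining $\operatorname{val}_g(Y,c)$ according to whether the walk meets $F$.

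If it does, then $Y$ determines $c$. These outcomes contribute at most $\operatorname{val}_g(Y)$.

For the other outcomes, independence of $F$ and $c$ gives
$$\mathbb P_v\big(Y=(F_0,\bot),\,c=y\big)\le\mathbb P(F=F_0)\,\mathbb P_v(c=y).$$
They contribute at most $\operatorname{val}_g(c)$, which is at most $2\operatorname{OPT}_g(r)$ by Lemma 2.1(c). This proves (b). ∎

## G Proof of Theorem 4.5

**The tailored protocol.** Number the nodes of the line $1,\dots,k$. A source at position $j$ waits until time $j$. The message then moves along the line, reaching position $i$ at time $i$. Node $k$ starts a flood at time $k$, which every node relays as if it were new.

Given the spy set, two honest sources with no spy between them produce identical reports. With $f$ spies on the line, there are thus at most $2f+1$ possible views. The probability of detection is at most $\mathbb E[2f+1]/k=3/k$. This proves (a).

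**A bound for every protocol.** Let $\phi(v,s)$ be the probability that $s$ is the first spy infected from source $v$. Put
$$\mu=\frac1{k^2}\sum_{v,s}\frac{\phi(v,s)}{2\|v-s\|_\infty+1}.$$

Let $A$ be a row, and let $s$ be at vertical distance $h$ from it. At most $2h+1$ nodes $v\in A$ satisfy $|v_1-s_1|\le h$, and each of them has $\|v-s\|_\infty=h$. Hence
$$\max_{v\in A}\phi(v,s)\ \ge\sum_{\substack{v\in A\\|v_1-s_1|\le|v_2-s_2|}}\frac{\phi(v,s)}{2\|v-s\|_\infty+1}.$$
The same holds for columns, with the coordinates exchanged.

Sum over $s$ and over all $2k$ lines. Every pair $(v,s)$ is counted at least once, so $\sum_A\ell(X,A)\ge k^2\mu$. On some line, the probability of detection $\ell(X,A)/k$ is therefore at least $\mu/2$.

**Part (b).** List the infected nodes in order as $s_0,s_1,\dots$. The node $s_i$ is within $i$ hops of the source. For $i<k$, it is the first spy with probability at least $1/(ek)$. Thus
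$$\mu\ge\frac1{ek}\sum_{i<k}\frac1{2i+1}\ge\frac{\ln k}{2ek}.$$

**Part (c).** Tile the grid by squares of side $2\sqrt k$. Under the uniform prior on one square, flooding within that square shows that $\operatorname{OPT}_g(4\sqrt k)=1/(4k)$. A $(2,\lambda)$-universal protocol therefore has detection probability at most $1/(2k)$ at time $T=4\lambda\sqrt k$.

A uniform guess from $V_T$ succeeds with probability $\mathbb E[1/|V_T|]$. Averaging over the squares gives $\mathbb E[1/|V_T|]\le1/(2k)$ for a source uniform on the grid. By Markov's inequality, $|V_T|\ge k$ with probability at least $1/2$.

The spies are independent of $V_T$. So on this event, $V_T$ contains a spy with probability at least $1-(1-1/k)^k\ge1/2$. In that case the first spy is within $T$ hops of the source. Hence
$$\mu\ge\frac1{4(2T+1)}\ge\frac1{36\lambda\sqrt k},$$
and some line has detection probability at least $1/(72\lambda\sqrt k)$. ∎
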